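\documentclass[10pt,twoside]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the optimal worst-case rate of parallel and alternating multi-term splitting methods for non-Hermitian linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pagestyle{myheadings}
\markboth{Optimal multi-term splitting methods}{Optimal multi-term splitting methods}
\maketitle

\begin{abstract}
We consider systems $(A_1+\cdots+A_m)x=b$ whose terms are accessed only through operations such as products and shifted solves. Each term ranges over a given family of matrices that is closed under unitary similarity and direct sums and contains a nonscalar matrix. A sweep visits every term once, in a fixed sequence of parallel stages. i) For every $m\ge2$ and every such schedule we determine the best convergence factor $\rho_*$ per sweep, in the worst case over matrices of all orders. No adaptive or randomized method with a fixed number of operations per stage guarantees a relative error below $\rho_*^{\,i+1}$ after $i$ sweeps. If $\rho_*<1$, a stationary method with one shifted solve or product per term guarantees $C\rho_*^{\,i}$. ii) For the fully parallel schedule we give a formula for $\rho_*$, valid for all such families, and obtain optimal parallel methods of positive-definite and skew-Hermitian splitting (PSS) type. iii) For positive definite terms with a common bound $\|A_k-\gamma I\|\le1$ and stages of equal size, we find $\rho_*$ and the optimal parameters explicitly. This includes alternating direction methods with any number of noncommuting directions.
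\end{abstract}

\section{Introduction}\label{sec1}
Large non-Hermitian systems often come in the form
\begin{equation}\label{sys}
Ax=b,\qquad A=A_1+\cdots+A_m\in\C^{N\times N},\qquad m\ge2,
\end{equation}
where a system with $\alpha I+A_k$ is much easier to solve than one with $A$. The terms may represent space directions, diffusion and convection, or data held by different processors. We do not assume that they commute or are normal.

For $m=2$ the standard methods are the alternating direction iteration \cite{PR}, the Hermitian and skew-Hermitian splitting (HSS) iteration \cite{BGN}, and the PSS iteration \cite{BGLY}. Zhang, Luo and Zhu \cite{ZLZ} combined the last of these with the multisplitting technique of O'Leary and White \cite{OW}. Given splittings $A=P_k+S_k$ with $P_k$ positive definite and $S_k$ skew-Hermitian, their parallel PSS method with scalar weights has the iteration matrix
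\begin{equation}\label{ppss}
\sum_k\beta_k(\alpha_kI+S_k)^{-1}(\alpha_kI-P_k)(\alpha_kI+P_k)^{-1}(\alpha_kI-S_k),\qquad \sum_k\beta_k=1 .
\end{equation}
They ask how to make the subproblems easy and how to choose the parameters for fast convergence. Subproblems become easier when $A$ is cut into more terms. This leads to the question answered here: how fast can any method converge if it works with the $m$ terms separately, and which method is the fastest?

To make the question precise, call a rule $f$ that maps square matrices to matrices of the same order a {\em local operation} if
\begin{equation}\label{local}
f\bigl(U(B\otimes I)U^*\bigr)=U\bigl(f(B)\otimes I\bigr)U^*
\end{equation}
for all $B$, all identity matrices $I$ and all unitary $U$. Examples are $B$, $B^*$, the inverse (or pseudoinverse) of $\alpha I+B$, and sums and products of these. A {\em schedule} is a map $\sigma$ from $\{1,\ldots,m\}$ onto $\{1,\ldots,d\}$; the term $A_k$ is treated in stage $\sigma(k)$. The case $d=1$ is fully parallel, and $d=m$ is the alternating order.

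\begin{algorithm}\label{general}
{\rm(General method with $p$ operations per term.)} Given $b$.
\begin{itemize}
\item For sweeps $i=1,2,\ldots$ and stages $l=1,\ldots,d$: for each $k$ with $\sigma(k)=l$, choose $p$ local operations $f$ and $p$ corresponding vectors $v$. Then compute all the vectors $f(A_k)v$ in parallel.
\item After sweep $i$, output a vector $x^{(i)}$.
\end{itemize}
The choices and outputs are arbitrary measurable functions of $b$, of the results of earlier stages, and of random numbers.
\end{algorithm}

This covers multiple and variable shifts, relaxation, Krylov acceleration and normal equations. It does not cover methods that read the entries of the matrices.

What is known about $A_k$ is described by a {\em family} $\cF_k$. Throughout, this means a set of square complex matrices that is closed under unitary similarity and direct sums and contains a nonscalar matrix. Examples are the Hermitian matrices with spectrum in an interval, the skew-Hermitian matrices, and the matrices $U(P\otimes I)U^*$ for one given nonscalar $P$. For fixed families and a fixed schedule, put
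\begin{equation}\label{minimax}
e_i(p)=\inf_{\rm methods}\ \sup\ \frac{\bigl(\E\|x^{(i)}-x_*\|^2\bigr)^{1/2}}{\|x_*\|}.
\end{equation}
The supremum is over all orders $N$, all $A_k\in\cF_k$ of order $N$ and all $x_*\ne0$, with $b=Ax_*$.

The closest earlier results are the following.
\begin{itemize}
\item For two terms, sharp rates are known for particular iterations; see Giselsson \cite{Gis} and Brice\~no-Arias, Rold\'an and Taylor \cite{BRT}.
\item Three or more terms behave differently from two. Ryu \cite{Ryu} and Malitsky and Tam \cite{MT} showed that resolvent splittings then need extra storage. Bassett and Barkley \cite{BB} design such splittings by semidefinite programming within a parametrized class.
\item For symmetric positive definite terms, even $m$, and methods obeying a span condition, Arjevani and Shamir \cite{AS} showed that the number of parallel rounds must grow like $\sqrt\kappa\log(1/\varepsilon)$, where $\kappa$ is the condition number. Woodworth and Srebro \cite{WS} found the complexity of sums of convex functions up to constant and logarithmic factors.
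\item Whether a sum of two terms is nonsingular in all relative positions is decided by their Davis--Wielandt shells \cite{Dav,LPS,ZYRQ}. The related scaled relative graph \cite{RHY} and its hyperbolic geometry \cite{Pat} are tools for analysing given iterations.
\end{itemize}
These results give rates of particular methods, orders of magnitude, or criteria for nonsingularity. We determine the exact optimal rate. In Section \ref{sec2} we define $\rho_*\in(0,1]$ as the threshold of a convex feasibility problem whose unknowns are $2\times2$ matrices. Our main result, Theorem \ref{main}, is that
\[
\rho_*^{\,i+1}\le e_i(p)\le C\rho_*^{\,i}\qquad\mbox{for all } i,p\ge1,
\]
for every $m\ge2$, all families and every schedule. When $\rho_*<1$, the upper bound is attained by a stationary method with $p=1$.

The proof uses several known ideas. Quadratic forms certify rates as in \cite{LRP}. Our update is a recursive least squares step with indefinite weights, in the spirit of \cite{HSK}. Hard problems made of interlaced blocks occur in \cite{AS}, and random rotations are used against randomized methods in \cite{WS}. The main new point is that one convex problem yields either a method or a hard problem, with no gap between them.

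Section \ref{sec2} fixes the notation. Section \ref{sec3} constructs the stationary method, and Section \ref{sec4} proves its optimality. Sections \ref{sec5} and \ref{sec6} evaluate $\rho_*$ for parallel and for alternating schedules. Section \ref{sec7} concludes.

\section{Notation and preliminaries}\label{sec2}
All norms are Euclidean or spectral. For Hermitian matrices, $X\prec Y$ ($X\preceq Y$) means that $Y-X$ is positive definite (semidefinite). The Gram matrix of two vectors is
\[
\Gamma(x,y)=[\,x\ \ y\,]^*[\,x\ \ y\,]\in\C^{2\times2}.
\]
Two pairs in the same space have equal Gram matrices if and only if a unitary matrix maps one to the other. A Hermitian $2\times2$ matrix $\Pi$ is identified with the form $\Pi(x,y)=\tr(\Pi\,\Gamma(x,y))$. Let
\[
\cL=\{w=(x,y_1,\ldots,y_m)\in\C^{m+1}:\ y_1+\cdots+y_m=0\}.
\]
We also apply linear and Hermitian forms in scalar variables to vectors. Linear forms act coordinatewise, and Hermitian forms are summed over the coordinates. Thus a form that is nonnegative on $\cL$ is nonnegative for all vectors $x,y_1,\ldots,y_m$ with $\sum_ky_k=0$. Define
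\begin{align*}
\cD_k&=\{\Gamma(u,Bu):\ B\in\cF_k,\ u\mbox{ a vector}\},\\
\cS&=\Bigl\{\bigl(\Gamma(x,y_k)\bigr)_{k=1}^m:\ x,y_1,\ldots,y_m\mbox{ vectors},\ \textstyle\sum_ky_k=0\Bigr\}.
\end{align*}
Taking direct sums shows that these are convex cones. Since $\cF_k$ contains a nonscalar matrix, there is a positive definite $\Gamma_k^\circ\in\cD_k$ with $(1,1)$ entry equal to $1$.

\begin{definition}\label{obs}
For $0<\rho<1$ and $G^1,\ldots,G^d\in\cS$ put
\begin{equation}\label{Tl}
T^l=\rho^2\sum_{j\le l}G^j+\sum_{j>l}G^j,\qquad l=0,\ldots,d.
\end{equation}
The number $\rho$ is {\em obstructed} if there are $G^j\in\cS$ and $\Gamma_k\in\cD_k$ such that
\begin{equation}\label{sandwich}
T_k^{\sigma(k)}\prec\Gamma_k\prec T_k^{\sigma(k)-1},\qquad k=1,\ldots,m.
\end{equation}
The supremum of the obstructed numbers is denoted by $\rho_*$.
\end{definition}

\begin{lemma}\label{open}
We have $\rho_*>0$. If $\rho_*<1$, then $\rho_*$ is not obstructed.
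\end{lemma}

\begin{proof}
Let $x,v$ be orthonormal, $y_k=v$ for $k<m$, and $y_m=(1-m)v$. This gives $G\in\cS$ with all $G_k\succ0$. For $\rho^2=\varepsilon^d$ and $G^j=(\varepsilon^{j-1}-\varepsilon^j)G/(1-\rho^2)$ we get $T^l=\varepsilon^lG$. So (\ref{sandwich}) holds with $\Gamma_k=\varepsilon^{\sigma(k)-1/2}\Gamma_k^\circ$ when $\varepsilon>0$ is small. The second claim holds because (\ref{sandwich}) is preserved under small changes of $\rho$.
\end{proof}

\section{Convergence of the stationary method}\label{sec3}
The parameters of the method are two linearly independent linear forms $s_k(x,y)$, $t_k(x,y)$ on $\C^2$ for each $k$. For $w=(x,y_1,\ldots,y_m)$ we write $s_k(w)=s_k(x,y_k)$ and $t_k(w)=t_k(x,y_k)$. Given $0<\rho<1$, define the Hermitian forms
\begin{align}
Q_l&=\sum_{\sigma(k)\le l}\bigl(|t_k|^2-|s_k|^2\bigr)+\rho^2\sum_{\sigma(k)>l}\bigl(|t_k|^2-|s_k|^2\bigr),\qquad 0\le l\le d,\nonumber\\
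R_l&=Q_{l-1}-(1-\rho^2)\sum_{\sigma(k)=l}|s_k|^2=Q_l-(1-\rho^2)\sum_{\sigma(k)=l}|t_k|^2,\qquad 1\le l\le d.\label{Rl}
\end{align}
Note that $Q_0=\rho^2Q_d$.

\begin{definition}\label{adm}
The parameters are {\em admissible for $\rho$} if

{\rm(a)} $\|t_k(u,Bu)\|\le\|s_k(u,Bu)\|$ for all $k$, all $B\in\cF_k$ and all $u$;

{\rm(b)} $R_l\ge0$ on $\cL$ for $l=1,\ldots,d$.
\end{definition}

\begin{lemma}\label{basic}
Let the parameters be admissible. Then there is a constant $c$ such that
\begin{equation}\label{inv}
\|u\|\le c\,\|s_k(u,Bu)\|\qquad\mbox{for all $k$, $B\in\cF_k$ and $u$.}
\end{equation}
Moreover, there is an index $k_0$ such that every $\cF_k$ with $k\ne k_0$ is bounded in norm.
\end{lemma}

\begin{proof}
The vector $u$ is a fixed linear combination of $s_k(u,Bu)$ and $t_k(u,Bu)$, so (a) gives (\ref{inv}).

Suppose that $\cF_k$ is unbounded. Divide (a) by $\|Bu\|$ and let $\|Bu\|\to\infty$ with $\|u\|=1$. This gives $|t_k(0,1)|\le|s_k(0,1)|$, and then $s_k(0,1)\ne0$ by linear independence. If $\cF_j$ is also unbounded for some $j\ne k$, take $w\in\cL$ with $y_k=1$, $y_j=-1$ and all other entries zero. Then $R_{\sigma(k)}(w)\le-(1-\rho^2)|s_k(0,1)|^2<0$, contrary to (b).
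\end{proof}

The method updates an approximation $w$ to $w_*=(x_*,A_1x_*,\ldots,A_mx_*)$ in the affine space $\cL_b$ of tuples of vectors with $\sum_ky_k=b$.

\begin{algorithm}\label{opt}
Start from $x=0$, $y_{k_0}=b$ and $y_k=0$ for $k\ne k_0$. For $i=1,2,\ldots$ and $l=1,\ldots,d$:
\begin{itemize}
\item For all $k$ with $\sigma(k)=l$, in parallel, solve
\begin{equation}\label{solve}
s_k(u_k,A_ku_k)=s_k(w)
\end{equation}
for $u_k$, and put $\hat t_k=t_k(u_k,A_ku_k)$.
\item Replace $w$ by the nearest minimizer over $w'\in\cL_b$ of
\[
\Phi(w')=R_l(w'-w)+(1-\rho^2)\sum_{\sigma(k)=l}\|t_k(w')-\hat t_k\|^2 .
\]
\end{itemize}
The output $x^{(i)}$ is the vector $u_1$ computed in sweep $i$.
\end{algorithm}

By (\ref{inv}), equation (\ref{solve}) has a unique solution. If $s_k$ depends on $y$, it is one shifted solve, and $A_ku_k$ can be read off from it. Otherwise one product with $A_k$ is needed. The least squares problem has scalar coefficients. Its solution is $w+\sum_{\sigma(k)=l}c_k\otimes(\hat t_k-t_k(w))$, with vectors $c_k\in\cL$ that are computed once. Hence Algorithm \ref{opt} is a stationary linear instance of Algorithm \ref{general} with $p=1$.

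\begin{theorem}\label{upper}
Let the parameters be admissible for $\rho$. Then every sum $A=\sum_kA_k$ with $A_k\in\cF_k$ is nonsingular, and Algorithm {\rm\ref{opt}} satisfies
\[
\|x^{(i)}-x_*\|\le C\rho^i\|x_*\|,\qquad i\ge1,
\]
with $C$ independent of $i$, $N$, $x_*$ and the matrices $A_k\in\cF_k$.
\end{theorem}

\begin{proof}
Let $x_*$ be any solution, and let $w^+$ be the result of stage $l$. By (b), $\Phi$ is a nonnegative quadratic function on $\cL_b$, and by (\ref{Rl}) its quadratic part is $Q_l$. Therefore $\Phi(w_*)=\Phi(w^+)+Q_l(w_*-w^+)$. Condition (a) with $u=x_*-u_k$ gives $\|t_k(w_*)-\hat t_k\|\le\|s_k(w_*-w)\|$. Hence
\begin{align*}
Q_l(w_*-w^+)\le\Phi(w_*)&\le R_l(w_*-w)+(1-\rho^2)\sum_{\sigma(k)=l}\|s_k(w_*-w)\|^2\\
&=Q_{l-1}(w_*-w).
\end{align*}
Since $Q_0=\rho^2Q_d$, each sweep multiplies $Q_0(w_*-w)$ by at most $\rho^2$.

Let $w^0$ be the initial tuple. The entries of $w_*-w^0$ are $x_*$, the vectors $A_kx_*$ with $k\ne k_0$, and $-\sum_{k\ne k_0}A_kx_*$. By Lemma \ref{basic}, $Q_0(w_*-w^0)\le C_1\|x_*\|^2$. At the start of stage $l=\sigma(1)$ of sweep $i$, condition (b) now gives
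\[
(1-\rho^2)\|s_1(w_*-w)\|^2\le Q_{l-1}(w_*-w)\le C_1\rho^{2i-2}\|x_*\|^2 .
\]
The error bound follows from (\ref{solve}) and (\ref{inv}). For $b=0$ all iterates vanish, so $Ax_*=0$ implies $x_*=0$.
\end{proof}

\begin{theorem}\label{exist}
If $\rho\in(0,1)$ is not obstructed, there are parameters admissible for $\rho$.
\end{theorem}

\begin{proof}
As the $G^j\in\cS$ and $\Gamma_k\in\cD_k$ vary, the tuples
\[
\bigl(T_k^{\sigma(k)-1}-\Gamma_k,\ \Gamma_k-T_k^{\sigma(k)}\bigr)_{k=1}^m
\]
form a convex cone. By hypothesis it misses the open convex cone of tuples of positive definite matrices. By separation there are $Z_k,Y_k\succeq0$, not all zero, such that
\[
\sum_k\Bigl[\tr Z_k\bigl(T_k^{\sigma(k)-1}-\Gamma_k\bigr)+\tr Y_k\bigl(\Gamma_k-T_k^{\sigma(k)}\bigr)\Bigr]\le0
\]
for all choices. Put $\Pi_k=Z_k-Y_k$. Letting only one $\Gamma_k$, or only one $G^l$, be nonzero, we get
\begin{gather}
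\tr(\Pi_k\Gamma)\ge0\quad\mbox{for all }\Gamma\in\cD_k,\label{dual1}\\
\sum_{\sigma(k)<l}\Pi_k+\rho^2\sum_{\sigma(k)\ge l}\Pi_k+(1-\rho^2)\sum_{\sigma(k)=l}Z_k\le0\quad\mbox{on }\cL,\quad 1\le l\le d.\label{dual2}
\end{gather}
In (\ref{dual2}) the forms with index $k$ are evaluated at $(x,y_k)$. The case $l=1$ shows that $\sum_k\Pi_k\le0$ on $\cL$.

We claim that every $\Pi_k$ is indefinite. Suppose that $\Pi_j\succeq0$ for some $j$. The variables $x$ and $y_k$, $k\ne j$, are free on $\cL$. So $F=\sum_{k\ne j}\Pi_k(x,y_k)$ is a negative semidefinite form on $\C^m$. Choose linearly independent vectors $x$ and $y_k$, $k\neq j$, with $\Gamma(x,y_k)=\Gamma_k^\circ$; this is done by making the components of the $y_k$ orthogonal to $x$ mutually orthogonal. By (\ref{dual1}), $F$ is nonnegative at these vectors. Their Gram matrix is positive definite, so $F=0$.

It follows that $\Pi_k=\pi_k|x|^2$ for $k\ne j$, with $\sum_{k\ne j}\pi_k=0$. By (\ref{dual1}) each $\pi_k\ge0$, so these $\Pi_k$ vanish. Then $\Pi_j\preceq0$, so $\Pi_j=0$ as well. Now (\ref{dual2}) forces $Z_k=0$ and hence $Y_k=0$ for all $k$, a contradiction. Thus every $\Pi_k$ has a negative eigenvalue. Since $\tr(\Pi_k\Gamma_k^\circ)\ge0$, it also has a positive one.

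Two positive semidefinite forms can be diagonalized simultaneously. So there are independent linear forms $\phi,\psi$ and nonnegative numbers $a_1,a_2,b_1,b_2$ with
\[
Z_k=a_1|\phi|^2+a_2|\psi|^2,\qquad Y_k=b_1|\phi|^2+b_2|\psi|^2 .
\]
By the claim we may assume $a_1>b_1$ and $a_2<b_2$. Put $s_k=\sqrt{a_1-b_1}\,\phi$ and $t_k=\sqrt{b_2-a_2}\,\psi$. Then $\Pi_k=|s_k|^2-|t_k|^2$ and $|s_k|^2\le Z_k$. So (\ref{dual1}) gives (a), and (\ref{dual2}) gives (b).
\end{proof}

\begin{remark}
{\rm If $\cF_k$ consists of the matrices $U(B_k\otimes I)U^*$ for a given $B_k$, then (\ref{dual1}) says that a linear combination of $I$, $B_k$, $B_k^*$ and $B_k^*B_k$ is positive semidefinite. In this case the parameters for a given $\rho$ are found from linear matrix inequalities in $Z_k$ and $Y_k$.}
\end{remark}

\section{Optimality of the stationary method}\label{sec4}
We first turn an obstruction into a configuration of vectors, from which hard systems will be built.

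\begin{definition}\label{chain}
Let $0<\rho<1$, and let $V=V_1\oplus\cdots\oplus V_d$ be an orthogonal sum of finite-dimensional spaces. Let $x^j,y_1^j,\ldots,y_m^j\in V_j$ satisfy $\sum_ky_k^j=0$, with not all $x^j$ zero. Extend these data to all integers $j$ by
\[
V_{j+d}=V_j,\qquad x^{j+d}=\rho x^j,\qquad y_k^{j+d}=\rho y_k^j .
\]
For each $k$ let $E_k$ be an orthogonal projection acting on $V_l$, where $l=\sigma(k)$. Put
\begin{equation}\label{tilde}
\tilde x_k=(I-E_k)x^l+\sum_{l<j<l+d}x^j+E_kx^{l+d}\in V,
\end{equation}
and form $\tilde y_k$ from the $y_k^j$ in the same way. The data are a {\em $\rho$-chain} if $\Gamma(\tilde x_k,\tilde y_k)\in\cD_k$ for all $k$.
\end{definition}

\begin{lemma}\label{obschain}
If $\rho$ is obstructed, there is a $\rho$-chain.
\end{lemma}

\begin{proof}
Represent each $G^j$ of Definition \ref{obs} by vectors $x^j,y_k^j$ in a space $V_j$ of dimension at least $4$. Fix $k$, let $l=\sigma(k)$, and put $\Gamma'=(T_k^{l-1}-\Gamma_k)/(1-\rho^2)$. Since $T^{l-1}-T^l=(1-\rho^2)G^l$, we have $0\prec\Gamma'\prec G_k^l$.

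Choose two pairs of vectors in $\C^2$ with Gram matrices $\Gamma'$ and $G_k^l-\Gamma'$. Their direct sum has Gram matrix $G_k^l$, so an isometry from $\C^2\oplus\C^2$ into $V_l$ maps it to $(x^l,y_k^l)$. Let $E_k$ project onto the image of the first summand. Then $\Gamma(E_kx^l,E_ky_k^l)=\Gamma'$. The terms of (\ref{tilde}) lie in orthogonal subspaces, so $\Gamma(\tilde x_k,\tilde y_k)=T_k^{l-1}-(1-\rho^2)\Gamma'=\Gamma_k$.
\end{proof}

\begin{lemma}\label{haar}
Let $U_1,\ldots,U_J$ be independent Haar distributed unitary matrices of order $M$. Let $g_0$ be a fixed unit vector and $g_j=U_jg_{j-1}$. Consider a randomized procedure that makes at most $r<M$ adaptive products with the $U_j$ and $U_j^*$, in steps $n=1,\ldots,J-1$. Suppose that step $n$ consists of two parts, one using only indices $j\le n$ and the other only indices $j>n$. Both parts may use the results of earlier steps, but neither uses the results of the other. If $\mathcal R$ is the final record of the procedure, then
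\[
\E\,\bigl\|\E[g_J\mid\mathcal R]\bigr\|^2\le\frac{Jr}{M-r}.
\]
\end{lemma}

\begin{proof}
Include the random numbers of the procedure in the record from the start. At any time let $X_j$ be the span of the inputs to $U_j$ and the outputs of $U_j^*$ so far. The record determines $U_j$ on $X_j$. Conditionally on the record, the $U_j$ are independent, and $U_j$ is a uniformly distributed isometry from $X_j^\perp$ onto $(U_jX_j)^\perp$. This follows by induction on the number of products: the next input is determined by the record, and a Haar matrix conditioned on one row or column is Haar distributed between the orthogonal complements.

Let $P_n$ be the orthogonal projection onto $X_{n+1}$ after step $n$, and let $\varepsilon_n=\E\|P_ng_n\|^2$. Thus $\varepsilon_0=0$. Condition on the record before step $n$ and on all $U_j$ with $j\ne n$. This fixes $g_{n-1}$ and $U_nP_{n-1}$. It also fixes $P_n$, because the part of step $n$ that uses $U_{n+1}$ does not use $U_n$. We have
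\[
g_n=U_nP_{n-1}g_{n-1}+\eta,
\]
where $\eta$ is uniformly distributed on a sphere of radius at most $1$ in a subspace of dimension at least $M-r$. Since $\eta$ has mean zero and $P_n$ has rank at most $r$, it follows that $\varepsilon_n\le\varepsilon_{n-1}+r/(M-r)$.

Finally, $\E[g_J\mid\mathcal R,U_1,\ldots,U_{J-1}]=U_JP_{J-1}g_{J-1}$. By Jensen's inequality the quantity to be bounded is at most $\varepsilon_{J-1}$.
\end{proof}

\begin{theorem}\label{lower}
If there is a $\rho$-chain, then $e_i(p)\ge\rho^{i+1}$ for all $i,p\ge1$.
\end{theorem}

\begin{proof}
1) {\em The matrices.} Write $\Gamma(\tilde x_k,\tilde y_k)=\Gamma(u_k,C_ku_k)$ with $C_k\in\cF_k$. Enlarge $V_1$, extending the projections by zero, so that $\dim V$ is a multiple of the order of every $C_k$. A suitable unitary conjugate $B_k\in\cF_k$ of $C_k\oplus\cdots\oplus C_k$ then acts on $V$ and satisfies $B_k\tilde x_k=\tilde y_k$.

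Let $J=di+1$, and let $L\ge J+2d$ be a multiple of $d$. Take $U_1,\ldots,U_J$ and $g_0$ as in Lemma \ref{haar}. Put $U_j=I$ for $J<j\le L$, and extend the sequence $U_j$ with period $L$. Define $g_j$ for all integers $j$ by $g_j=U_jg_{j-1}$. Note that $U_j=I$ and $g_j=g_0$ for $-2d<j\le0$. The system will act on
\[
\mathcal X=\bigoplus_{j\bmod L}V_j\otimes\C^M .
\]
We write $[\,\cdot\,]_j$ for the embedding of the summand with index $j\bmod L$.

For $a\equiv\sigma(k)\pmod d$ define an isometry $W_{k,a}:V\otimes\C^M\to\mathcal X$ by
\[
W_{k,a}(\xi\otimes g)=
\begin{cases}
[\xi\otimes g]_a,&\xi\in\ker E_k\subseteq V_a,\\
[\xi\otimes U_j\cdots U_{a+1}g]_j,&\xi\in V_j,\ a<j<a+d,\\
[\xi\otimes U_{a+d}\cdots U_{a+1}g]_{a+d},&\xi\in\operatorname{ran}E_k .
\end{cases}
\]
It depends only on $a$ modulo $L$. For fixed $k$, the ranges of these $L/d$ isometries are orthogonal and span $\mathcal X$. Put $A_k=\sum_aW_{k,a}(B_k\otimes I)W_{k,a}^*$. This matrix is unitarily similar to a direct sum of copies of $B_k$, so $A_k\in\cF_k$. By (\ref{local}), every local operation satisfies
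\begin{equation}\label{fA}
f(A_k)=\sum_aW_{k,a}\bigl(f(B_k)\otimes I\bigr)W_{k,a}^* .
\end{equation}

2) {\em The right-hand side.} Let $x_*=\sum_{j>-d}[x^j\otimes g_j]_j$, an absolutely convergent series. We show that $b=Ax_*$ is not random. Fix $k$ and let $l=\sigma(k)$. By (\ref{tilde}),
\[
x_*=x_k'+\sum_{n\ge-1}\rho^nW_{k,l+nd}(\tilde x_k\otimes g_{l+nd}),
\]
where
\[
x_k'=\sum_{-d<j<l-d}[x^j\otimes g_0]_j+[E_kx^{l-d}\otimes g_0]_{l-d}.
\]
The vector $x_k'$ lies in the range of $W_{k,l-2d}$, which involves no random matrix. So $A_kx_k'$ is not random. In the series, $A_k$ replaces $\tilde x_k$ by $\tilde y_k$. Therefore $A_kx_*$ differs from $\sum_{j\ge1}[y_k^j\otimes g_j]_j$ by a nonrandom vector. Summing over $k$ and using $\sum_ky_k^j=0$ proves the claim.

3) {\em The information.} Apply any method to this system, and number the stages of its first $i$ sweeps $n=1,\ldots,J-1$. Stage $n$ uses only terms with $\sigma(k)\equiv n\pmod d$. The summand with index $a$ in (\ref{fA}) can be applied to a vector by products with $U_{a+1},\ldots,U_{a+d}$ and their adjoints. Since $a\equiv n\pmod d$ and $L\ge J+2d$, the random matrices among these all belong to $\{U_1,\ldots,U_n\}$ or all belong to $\{U_{n+1},\ldots,U_J\}$.

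So the method can be simulated by a procedure of the kind in Lemma \ref{haar}. The number $r$ of products is bounded in terms of $i,p,m,L$ and $\dim V$, independently of $M$. The output $x^{(i)}$ is a function of the record $\mathcal R$.

4) {\em The error.} Put
\[
\Lambda^2=\sum_{j>-d}\|x^j\|^2,\qquad \eta_L=\sum_{j>L-d}\|x^j\|,\qquad \hat x=\sum_{-d<j\le L-d}[x^j\otimes g_j]_j .
\]
The terms of $\hat x$ lie in different summands of $\mathcal X$, and $\|x_*-\hat x\|\le\eta_L$. Hence $0<\|x_*\|\le\Lambda+\eta_L$ for large $L$. Also $g_j=g_J$ for $J\le j\le L-d$. The conditional mean minimizes the mean square error, so Lemma \ref{haar} gives
\[
\E\|x^{(i)}-\hat x\|^2\ge\Bigl(1-\frac{Jr}{M-r}\Bigr)\sum_{j=J}^{L-d}\|x^j\|^2 .
\]
The worst case is at least as large as this average. Letting $M\to\infty$, we obtain
\[
(\Lambda+\eta_L)\,e_i(p)\ge\Bigl(\sum_{j=J}^{L-d}\|x^j\|^2\Bigr)^{1/2}-\eta_L .
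\]
Now let $L\to\infty$. Then $\eta_L\to0$, and $\sum_{j\ge J}\|x^j\|^2=\rho^{2i+2}\Lambda^2$.
\end{proof}

\begin{theorem}\label{main}
Let $m\ge2$, let $\cF_1,\ldots,\cF_m$ be families, and let $\sigma$ be a schedule. There is a constant $C$, depending only on these data, such that
\[
\rho_*^{\,i+1}\le e_i(p)\le C\rho_*^{\,i}\qquad\mbox{for all }i,p\ge1 .
\]
If $\rho_*<1$, there are parameters admissible for $\rho_*$, and Algorithm {\rm\ref{opt}} attains the upper bound. If $\rho_*=1$, then $e_i(p)=1$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{obschain} and Theorem \ref{lower} by taking the supremum over all obstructed $\rho$. If $\rho_*<1$, apply Lemma \ref{open} and Theorems \ref{exist} and \ref{upper}. If $\rho_*=1$, the output $x^{(i)}=0$ gives $e_i(p)\le1$.
\end{proof}

\section{Convergence factor of parallel methods}\label{sec5}
In this section $d=1$. Let $\Omega_k$ be the set of pairs
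\[
z=u^*Bu,\qquad h=\|Bu-zu\|,\qquad B\in\cF_k,\quad\|u\|=1,
\]
for which $h>0$. Up to a change of coordinates, this is the Davis--Wielandt shell of $\cF_k$ without its eigenvalues. For $(z_k,h_k)\in\Omega_k$, $k=1,\ldots,m$, write
\[
z=\sum_kz_k,\qquad h=\sum_kh_k,\qquad\Delta=\max\{0,\ 2\max_kh_k-h\}.
\]
Vectors of lengths $h_1,\ldots,h_m$ can sum to zero exactly when $\Delta=0$.

\begin{theorem}\label{formula}
For the fully parallel schedule and arbitrary families,
\begin{equation}\label{nu}
\rho_*=\sqrt{\frac{1-\nu}{1+\nu}},\qquad\mbox{where}\quad
\nu=\inf_{(z_k,h_k)\in\Omega_k}\sqrt{\frac{|z|^2+\Delta^2}{|z|^2+h^2}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho=e^{-\delta}$, $c=\cosh\delta$ and $s=\sinh\delta$. Condition (\ref{sandwich}) reads $\rho^2G_k\prec\Gamma_k\prec G_k$ with $G\in\cS$, and it forces all these matrices to be positive definite. Put
\[
K(\zeta,\eta)=\begin{bmatrix}1&\zeta\\ \bar\zeta&|\zeta|^2+\eta^2\end{bmatrix}.
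\]
After scaling, $G_k=K(z_k',h_k')$ with $h_k'>0$, and $\Gamma_k$ is any positive multiple of $K(z_k,h_k)$ with $(z_k,h_k)\in\Omega_k$. The condition $G\in\cS$ means that
\begin{equation}\label{polygon}
\sum_kz_k'=0,\qquad2\max_kh_k'\le\sum_kh_k' .
\end{equation}
A suitable multiple exists if and only if the larger eigenvalue of $K(z_k',h_k')^{-1}K(z_k,h_k)$ is less than $e^{2\delta}$ times the smaller. These eigenvalues have sum $(|z_k-z_k'|^2+h_k^2+h_k'^2)/h_k'^2$ and product $h_k^2/h_k'^2$. So the condition is $|z_k-z_k'|^2+h_k^2+h_k'^2<2ch_kh_k'$, that is,
\begin{equation}\label{ball}
|z_k-z_k'|^2+(ch_k-h_k')^2<s^2h_k^2 .
\end{equation}
Note that (\ref{ball}) implies $h_k'>0$. We claim that (\ref{polygon}) and (\ref{ball}) can be solved for $z_k',h_k'$ if and only if
\begin{equation}\label{crit}
|z|^2+c^2\Delta^2<s^2h^2 .
\end{equation}

Let $h_1$ be the largest $h_k$, and put $\epsilon_1=1$ and $\epsilon_k=-1$ for $k>1$. Given a solution, add the vectors $(z_k-z_k',\epsilon_k(ch_k-h_k'))$. By (\ref{ball}) the sum has length less than $sh$. By (\ref{polygon}) its first coordinate is $z$, and its second is at least $c(2h_1-h)$. This gives (\ref{crit}). Conversely, assume (\ref{crit}) and put
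\[
z_k'=z_k-\frac{h_k}{h}z,\qquad h_k'=ch_k\Bigl(1-\epsilon_k\frac{\Delta}{h}\Bigr).
\]
Then (\ref{ball}) holds and $\sum_kz_k'=0$. If $\Delta=0$, then $h_k'=ch_k$. If $\Delta>0$, then $h_1'=\sum_{k>1}h_k'$. In both cases (\ref{polygon}) holds.

Since $c^2-s^2=1$, (\ref{crit}) is equivalent to $c^2(|z|^2+\Delta^2)<s^2(|z|^2+h^2)$. So $e^{-\delta}$ is obstructed if and only if $\tanh\delta>\nu$, which proves (\ref{nu}).
\end{proof}

For real $\gamma$ and $\ell>0$, let $\cH(\gamma,\ell)$ be the family of Hermitian matrices with spectrum in $[\gamma-\ell,\gamma+\ell]$. If $\cF_k=\cH(\gamma_k,\ell_k)$, then $\Omega_k$ is the half-disc $(z_k-\gamma_k)^2+h_k^2\le\ell_k^2$ with $z_k$ real and $h_k>0$. On this set, for $\delta>0$,
\begin{equation}\label{tangent}
z_k-h_k\sinh\delta\ge\gamma_k-\ell_k\cosh\delta,
\end{equation}
with equality at $z_k=\gamma_k-\ell_k/\cosh\delta$, $h_k=\ell_k\tanh\delta$.

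\begin{corollary}\label{hs}
Let $d=1$. Suppose that each $\cF_k$ is either $\cH(\gamma_k,\ell_k)$ or the family of skew-Hermitian matrices of norm at most $\tau_k$, where $\tau_k>0$. Let $\gamma,\ell,\tau$ be the sums of the $\gamma_k,\ell_k,\tau_k$, assume $\gamma>\ell$, and define $\delta>0$ by
\[
\ell\cosh\delta+\tau\sinh\delta=\gamma .
\]
Then $\rho_*\le e^{-\delta}$. Equality holds if none of the $m$ numbers $\ell_k\tanh\delta$ and $\tau_k$ exceeds the sum of the others.
\end{corollary}

\begin{proof}
A skew-Hermitian term has $\re z_k=0$ and $h_k\le\tau_k$. With (\ref{tangent}) this gives $\re z\ge h\sinh\delta$, and so $\nu\ge\tanh\delta$. Now take the points of equality in (\ref{tangent}), and $(0,\tau_k)$ for the skew-Hermitian terms. Then $z=h\sinh\delta$, and the last hypothesis says that $\Delta=0$.
\end{proof}

The next result concerns methods of PSS type, in which nothing is assumed about the size of the skew-Hermitian term.

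\begin{corollary}\label{pss}
Let $d=1$, let $\cF_m$ be the family of all skew-Hermitian matrices, and suppose that
\[
\lambda=\inf_{(z_k,h_k)\in\Omega_k}\frac{\sum_{k<m}\re z_k}{\sum_{k<m}h_k}\ge0 .
\]
Then $\rho_*^2=\sqrt{1+\lambda^2}-\lambda$. In particular, if $\cF_k=\cH(\gamma_k,\ell_k)$ for $k<m$ and $\gamma=\sum\gamma_k>\ell=\sum\ell_k$, then
\begin{equation}\label{hssrate}
\rho_*^2=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\frac{\gamma+\ell}{\gamma-\ell}.
\end{equation}
\end{corollary}

\begin{proof}
Fix $(z_k,h_k)$ for $k<m$. Put $X=\sum_{k<m}\re z_k$, $g=\sum_{k<m}h_k$ and $R=\sqrt{X^2+g^2}$. We may choose any imaginary $z_m$ and any $h_m>0$. The quotient under the second root in (\ref{nu}) increases with $|z|$, so we take $z=X$. For $h_m\ge g$ it equals
\[
\frac{R^2+h_m^2-2gh_m}{R^2+h_m^2+2gh_m},
\]
with minimum $(R-g)/(R+g)$ at $h_m=R$. For $h_m<g$ it is at least $X^2/(X^2+4g^2)$, which is its value at $h_m=g$.

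The equation $\tanh^2\delta=(R-g)/(R+g)$ is equivalent to $\sinh2\delta=X/g$. Hence $\rho_*=e^{-\delta}$ with $\sinh2\delta=\lambda$, which is the first claim. In the Hermitian case, (\ref{tangent}) gives $\lambda=\sqrt{\gamma^2/\ell^2-1}$, and (\ref{hssrate}) follows.
\end{proof}

\begin{remark}
{\rm The right-hand side of (\ref{hssrate}) is the bound of \cite{BGN} for one HSS iteration, which also takes two stages. So the Hermitian part may be cut into any number of noncommuting pieces, solved in parallel, and the HSS factor for the summed spectral bounds is still attained. No instance of Algorithm \ref{general} has a better worst-case factor. The skew-Hermitian part cannot be cut in this way without a bound on its pieces: by Lemma \ref{basic} and Theorem \ref{main}, two unbounded families force $\rho_*=1$.}
\end{remark}

\begin{remark}
{\rm Plain averaging as in (\ref{ppss}) may diverge, contrary to \cite[Theorem 4.2]{ZLZ}. Let all $P_k$ be the matrix with eigenvalues $\varepsilon,1/\varepsilon$ and eigenvectors $(1,1)^T,(1,-1)^T$, and let all $S_k=\mathrm{diag}(0,\mathrm i\tau)$. As $\varepsilon\to0$, (\ref{ppss}) tends to
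\[
\begin{bmatrix}0&\sum_k\beta_k(\alpha_k-\mathrm i\tau)/\alpha_k\\[2pt] \sum_k\beta_k\alpha_k/(\alpha_k+\mathrm i\tau)&0\end{bmatrix}.
\]
As $\tau\to\infty$, its squared spectral radius tends to $(\sum\beta_k/\alpha_k)(\sum\beta_k\alpha_k)$. For positive weights and positive $\alpha_k$ that are not all equal, this exceeds $1$. The proof in \cite{ZLZ} treats each PSS matrix as a contraction in the spectral norm, whereas it is only similar to one. No result of \cite{ZLZ} is used here.}
\end{remark}

\section{Convergence factor of alternating methods}\label{sec6}
Now let each stage contain $q$ terms, so that $m=dq$. For $\gamma>1$ define $\delta>0$ by
\begin{equation}\label{delta}
\gamma=\frac{\sinh\delta}{d\sinh(\delta/d)}\quad\mbox{if }q=1,\qquad
\gamma=\frac{\sinh\delta}{d\tanh(\delta/d)}\quad\mbox{if }q\ge2 .
\end{equation}
The right-hand sides are the means over $j=1,\ldots,d$ of $\cosh(\delta(d+1-2j)/d)$ and of $\cosh(\delta(d-2j)/d)$, respectively. They increase from $1$ to $\infty$, so $\delta$ is well defined.

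\begin{theorem}\label{adi}
Let every stage contain $q$ terms, and let $\gamma>1$. Suppose that each $\cF_k$ contains $\cH(\gamma,1)$, and that all its members satisfy $\|B-\gamma I\|\le1$. Then $\rho_*=e^{-\delta}$. Parameters admissible for $\rho=e^{-\delta}$ are
\[
s_k=\rho^{-\sigma(k)/d}(x+\beta r_k),\qquad t_k=\rho^{-\sigma(k)/d}(r_k+\beta x),\qquad r_k=y_k-\gamma x,
\]
where $\beta=\rho^{1-1/d}$ if $q=1$ and $\beta=\rho$ if $q\ge2$. Thus all solves use the shift $\beta^{-1}-\gamma$.
\end{theorem}

\begin{proof}
By Theorems \ref{upper}, \ref{lower} and \ref{main}, it suffices to check admissibility and to exhibit a $\rho$-chain. Put $\varepsilon=\delta/d$, $\mu_j=\rho^{1-2j/d}$ and
\[
\Sigma=\sum_{j=1}^{d-1}\mu_j=\sum_{j=1}^{d-1}\mu_j^{-1}=\frac{\sinh(\delta-\varepsilon)}{\sinh\varepsilon}.
\]
For $q\ge2$, (\ref{delta}) says that $d\gamma=\cosh\delta+\Sigma$.

1) {\em Admissibility.} The form $|s_k|^2-|t_k|^2$ is a positive multiple of $|x|^2-|r_k|^2$, which gives (a). On $\cL$ we have $\sum_kr_k=-m\gamma x$. Dividing $-R_l$ by $\rho^{1-2l/d}(1-\beta^2)$ gives
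\begin{equation}\label{minusR}
\sum_{\sigma(k)=l}F(x,r_k)+\sum_{j=1}^{d-1}\ \sum_{\sigma(k)\equiv l+j}\mu_j\bigl(|x|^2-|r_k|^2\bigr),
\end{equation}
where the congruence is modulo $d$ and
\[
F(x,r)=\frac{\rho^{-1}|x+\beta r|^2-\rho|r+\beta x|^2}{1-\beta^2}.
\]

If $q\ge2$, then $F(x,r)=2\cosh\delta\,|x|^2+2\re\bar xr$. Also
\[
\mu_j(|x|^2-|r|^2)\le(\mu_j+\mu_j^{-1})|x|^2+2\re\bar xr .
\]
So (\ref{minusR}) is at most $2q(\cosh\delta+\Sigma)|x|^2-2m\gamma|x|^2=0$.

If $q=1$, then $m\gamma=\sinh\delta/\sinh\varepsilon$, and
\[
F(x,r)=\frac{\sinh(2\delta-\varepsilon)|x|^2+2\sinh\delta\,\re\bar xr+\sinh\varepsilon\,|r|^2}{\sinh(\delta-\varepsilon)}
=\frac{|m\gamma x+r|^2}{\Sigma}-\Sigma|x|^2 .
\]
Let $r$ be the variable of the single term in stage $l$. The other $r_k$ sum to $-(m\gamma x+r)$. By the Cauchy--Schwarz inequality, the double sum in (\ref{minusR}) is at most $-F(x,r)$. Thus (b) holds in both cases.

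2) {\em The chain.} We define $\xi=\xi^1+\cdots+\xi^d$ with $\xi^j\in V_j$, and positive definite operators $D_k$ on $V$ that leave each $V_j$ invariant. Let $l=\sigma(k)$.

If $q=1$, take $V_j=\C$, $\xi^j=1$ and $E_k=I$. Let $D_k^2$ equal $e^{(d+1-2j)\varepsilon}$ on $V_{l+j}$ for $1\le j\le d$.

If $q\ge2$, take $V_j=\C^2$ and $\xi^j=(1,0)^T$. Let $E_k$ project onto $(1,\omega_k)^T$, where $\omega_k$ runs through the $q$th roots of unity within each stage. The $E_k$ of one stage then sum to $(q/2)I$, and $\|E_k\xi^l\|^2=1/2$. Let $D_k^2$ equal $e^\delta$ on $\ker E_k$, $e^{(d-2j)\varepsilon}$ on $V_{l+j}$ for $0<j<d$, and $e^{-\delta}$ on $\operatorname{ran}E_k$.

In both cases the exponents are symmetric about zero, so $\|D_k\xi\|=\|D_k^{-1}\xi\|$. Also (\ref{delta}) gives $\sum_kD_k^{-2}=m\gamma I$. Hence the vectors $\eta_k=\gamma\xi-D_k^{-2}\xi$ sum to zero. For $1\le j\le d$ put $x^j=e^{-j\varepsilon}\xi^j$ and $y_k^j=e^{-j\varepsilon}\eta_k^j$, where $\eta_k^j$ is the component of $\eta_k$ in $V_j$. By (\ref{tilde}), the pair $(\tilde x_k,\tilde y_k)$ is a scalar multiple of
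\[
(D_k\xi,\ \gamma D_k\xi-D_k^{-1}\xi).
\]
The vectors $D_k\xi$ and $-D_k^{-1}\xi$ have equal norms and a negative real inner product. So a Householder reflection $O_k$ maps the first to the second. Then $\gamma I+O_k\in\cH(\gamma,1)$ maps $\tilde x_k$ to $\tilde y_k$, and we have a $\rho$-chain.
\end{proof}

\begin{remark}
{\rm After scaling, Theorem \ref{adi} covers Hermitian terms with spectra in a common positive interval whose endpoints have ratio $\kappa=(\gamma+1)/(\gamma-1)$. In the alternating order it gives
\[
\rho_*=\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{2}\quad(m=2),\qquad
\rho_*=\Bigl(\frac{\sqrt{2\kappa+1}-\sqrt3}{\sqrt{2\kappa+1}+\sqrt3}\Bigr)^{3/2}\quad(m=3).
\]
The first is the classical Peaceman--Rachford factor with one optimal shift. As $\kappa\to\infty$, expanding (\ref{delta}) gives $\kappa\delta^2\to12/(1-d^{-2})$ for $q=1$ and $\kappa\delta^2\to12/(1+2d^{-2})$ for $q\ge2$. In this limit the best fully parallel method needs fewer stages than the best alternating method by the factor $\sqrt{(m^2-1)/3}$. The gain from parallelism begins with three terms.}
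\end{remark}

\section{Conclusions}\label{sec7}
For any number of terms and any fixed schedule that visits each term once per sweep, we have found the optimal worst-case convergence factor of methods built from local operations. Whenever it is less than one, a stationary iteration with one shifted solve or product per term attains it. Further shifts, adjoints, adaptivity and randomization cannot improve this factor. The lower bound concerns matrices of unrestricted order in arbitrary relative position. It does not exclude faster methods for commuting terms or particular discretizations, nor methods that use matrix entries or change the schedule during the iteration.

\end{document}
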